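\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sharp High-Power Capacity Bounds and Input Shaping under Mixed Gaussian-Impulsive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the scalar channel whose noise is the sum of independent, nondegenerate Gaussian and symmetric $\alpha$-stable variables, $0<\alpha<2$, under the constraint $\E|X|^p\le P$. For every fixed $p>0$, we prove lower and upper capacity bounds that differ by $o((P^{1/p}\sqrt{\log P})^{-1-p})+P^{-2\alpha/p+o(1)}$ as $P\to\infty$. The bounds of Qi and Wang require $1\le p<\alpha$ and differ by order $P^{-1/p}$. We deduce the exact order and constant of the first correction to the maximum-entropy asymptote, with transitions at $p=\alpha$ and, when $\alpha>1$, at $p=\alpha-1$. The lower bound combines water-filling in the tails with a short lattice at the origin, and the upper bound uses a band-limited minorant of $|x|^p$. We also determine the leading-order rate loss of generalized Gaussian shaping.
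\end{abstract}

\section{Introduction}
Receivers in power-line, underwater and interference-limited links see rare large disturbances on top of thermal noise. A standard model adds symmetric $\alpha$-stable (S$\alpha$S) impulsive noise to white Gaussian noise. The sum has infinite variance, so capacity estimates based on the output variance do not apply.

The closest earlier work is that of Qi and Wang \cite{QW}. For $Y=X+N$ with $\E|X|^p\le P$ and $1\le p<\alpha$, their main theorem is
\begin{equation}\label{old}
C(P)\le C_U(P)\triangleq C_\infty(P)+\log\Big(1+\big(\E|N|^p/P\big)^{1/p}\Big),
\end{equation}
where
\[
C_\infty(P)\triangleq\log\big(2\Gamma(1+1/p)\big)+\frac1p\log(epP)-h(N).
\]
With the entropy power inequality, this gives $C=C_\infty+O(P^{-1/p})$. Bounds for pure S$\alpha$S noise under a first-moment constraint appear in \cite{dF}. For Cauchy noise and $p=2$, the bounds of Pang and Zhang \cite{PZ} stay about $0.48$ nats apart at high power. Lee \cite{Lee} obtains an expansion with error $O(P^{-4})$ for $p=2$ and a family of finite-variance noises, and notes that the proof does not reach the Cauchy limit of that family. Fahs and Abou-Faycal show that polynomial noise tails lead to optimal inputs of bounded support \cite{FA1}, and they study entropy under stable perturbations \cite{FA2}.

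For impulsive noise, these results do not determine the size of $C-C_\infty$, or how much of it a maximum-entropy input collects. Moreover, the right side of \eqref{old} is infinite for $p\ge\alpha$, which includes the usual power constraint. Our contributions concern scalar symmetric noise satisfying conditions (A1)--(A3) below. These hold for the mixed noise and for its closed-form approximation in \cite{QW} when $0<\alpha<2$.
\begin{itemize}
\item For every $p>0$, we prove matching high-power bounds with two explicit correction terms (Theorems \ref{lower} and \ref{upper}). For the mixed noise with $1\le p<\alpha$, the uncertainty in $C$ drops from order $P^{-1/p}$ to $o(P^{-1-1/p}(\log P)^{-(1+p)/2})$. For $p<\alpha$, we also give an upper bound valid at every power (Theorem \ref{finite}). It never exceeds \eqref{old} when $p\ge1$, and its excess over $C_\infty$ is asymptotically exact.
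\item For every $p>0$, we find the leading term of $C-C_\infty$ as $P\to\infty$ (Theorem \ref{asym}). We do the same for the loss of the generalized Gaussian input on which the shaping scheme of \cite{QW} is based (Theorem \ref{loss}).
\end{itemize}
As in \cite{QW}, the upper bounds use the duality method \cite{LM}. We build the test output density from the extremal functions of Carneiro, Littmann and Vaaler \cite{CLV}.

\section{Preliminary}
This section fixes the noise class, rescales the problem, and collects the estimates shared by both bounds. Logarithms are natural, $\hat\varphi(\xi)=\int\varphi(x)e^{-i\xi x}dx$, and
\[
a_p\triangleq2\Gamma(1+p)\sin(\pi p/2).
\]

\subsection{Channel Noise Model}
The noise has an even $C^2$ density $f_N$. Throughout, we assume that for some $\alpha\in(0,2)$ and $\beta,\gamma,K>0$:
\begin{itemize}
\item[(A1)] $|f_N^{(j)}(x)|\le K(1+|x|)^{-1-\alpha-j}$ for $j=0,1,2$;
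\item[(A2)] $\hat f_N>0$ everywhere, and $-\log\hat f_N(t)\sim(\gamma t)^\beta$ as $t\to\infty$.
\end{itemize}
Theorems \ref{asym} and \ref{loss} also assume
\begin{itemize}
\item[(A3)] $f_N(x)\sim c|x|^{-1-\alpha}$ as $|x|\to\infty$, with $c>0$.
\end{itemize}
The mixed noise is defined by
\begin{equation}\label{mixed}
\hat f_N(t)=\exp(-\gamma_g^2t^2-|\gamma_st|^\alpha),\qquad\gamma_g,\gamma_s>0.
\end{equation}
The classical tail expansions of stable densities and their derivatives \cite{Zol} give (A1) and (A3) with $c=a_\alpha\gamma_s^\alpha/(2\pi)$, and Gaussian convolution preserves both. Condition (A2) holds with $(\beta,\gamma)=(2,\gamma_g)$. Pure S$\alpha$S noise, $\gamma_g=0$, has $(\beta,\gamma)=(\alpha,\gamma_s)$.

The approximation in \cite{QW} mixes a Gaussian density with a Student density proportional to $(1+x^2/a^2)^{-(1+\alpha)/2}$. If the latter has positive weight, all three conditions hold, with $(\beta,\gamma)=(1,a)$. At the endpoint $\alpha=2$, these models satisfy (A2), and they satisfy (A1) with any exponent below $2$.

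\subsection{Problem formulation}
Fix $p>0$ and let $C(P)=\sup I(X;X+N)$ over inputs independent of $N$ with $\E|X|^p\le P$. Put
\[
A=(pP)^{1/p},\qquad Z=2\Gamma(1+1/p),\qquad V(x)=|x|^p+\log Z,\qquad f=e^{-V}.
\]
Divide all signals by $A$. An input law $\mu$ is then admissible if $\int|x|^pd\mu\le1/p$, or equivalently $\int Vd\mu\le h(f)$. Let $n$ be the density of $N/A$, and write $T\varphi=n*\varphi$ and $B\varphi=T\varphi-\varphi$. Both operators are symmetric. Every admissible output has a bounded density and a finite logarithmic moment, hence finite entropy. Thus
\begin{equation}\label{gap}
C(P)-C_\infty(P)=\sup_\mu h(T\mu)-h(f).
\end{equation}

The first correction term is the explicit integral
\begin{equation}\label{F}
F(P)\triangleq\int(g-f-b\log g),\qquad b=Bf,\quad g=\max(f,b).
\end{equation}
Note that $\int b=0$ and $b\ge-f$, so $|b|\le g$. The second correction term is
\begin{equation}\label{Lambda}
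\Lambda(P)\triangleq\frac{\kappa_p}{Z}\Delta_*^{1+p},\qquad
\Delta_*=\frac{2\pi\gamma}{A(\frac12\log P)^{1/\beta}},\qquad
\kappa_p=a_p\sum_{j\ne0}\frac{\cos(2\pi j\vartheta)}{|2\pi j|^{1+p}},
\end{equation}
where $\vartheta=0$ if $a_p\ge0$ and $\vartheta=1/2$ otherwise. We have $\kappa_p\ge0$, and $\kappa_p=-2\zeta(-p)>0$ for $0<p<2$. The symbol $\mathcal E$ denotes a nonnegative remainder satisfying
\begin{equation}\label{E}
\mathcal E\le o(\Delta_*^{1+p})+A^{-2\alpha+o(1)}\qquad(P\to\infty).
\end{equation}

In the proofs we fix $0<\eta<\min(p,1)/3$ and take $A$ large. Constants $K$ may depend on $p$, $\eta$ and the noise. Set
\[
\delta=A^{-\alpha},\qquad\varepsilon=\delta+A^{-1/2-p},\qquad\omega(y)=(1+|y|)^{-1-\alpha}.
\]
We write $x\lesssim y$ for $|x|\le A^{o(1)}y$. A quantity is \emph{negligible} if it is $\lesssim\delta^2+A^{-1-p-\eta}$, and $\approx$ means equality up to a negligible quantity. In particular, $\varepsilon^2\approx0$. The notation $O(A^{-\infty})$ means $O(A^{-m})$ for every $m$.

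\subsection{Auxiliary estimates}
Fix a smooth even $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. We separate small and large noise values by writing
\begin{equation}\label{split}
B\varphi=B_0\varphi+k*\varphi-\|k\|_1\varphi,\qquad k=(1-\chi)n,
\end{equation}
where $B_0\varphi(x)=\int(\varphi(x+y)-\varphi(x))\chi(y)n(y)dy$. By (A1), $|n^{(j)}(y)|\le K\delta|y|^{-1-\alpha-j}$ for $j\le2$. With symmetry and Taylor's formula, this gives
\begin{equation}\label{kernel}
|k^{(j)}|\le K\delta\omega,\qquad
|B_0\varphi(x)|\le K\delta\sup_{|y-x|\le1}|\varphi''(y)|,\qquad
1-\hat n(\xi)\le K\min(1,\delta|\xi|^\alpha).
\end{equation}
In particular, $\|B\varphi\|_\infty\le K\delta\|\varphi\|_{C^2}$, where $\|\varphi\|_{C^2}=\max_{j\le2}\|\varphi^{(j)}\|_\infty$.

Let $v(x)=\chi(x)|x|^p$. Away from $\xi=0$, the distributional Fourier transform of $|x|^p$ is $\sigma(\xi)\triangleq-a_p|\xi|^{-1-p}$. All high derivatives of $(1-\chi)|x|^p$ are integrable, so
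\begin{equation}\label{vhat}
\hat v(\xi)=\sigma(\xi)+O(|\xi|^{-\infty})\qquad(|\xi|\to\infty).
\end{equation}
For large $J$, the function $Zf-\chi\sum_{j=0}^J(-|x|^p)^j/j!$ has at least $1+p$ integrable derivatives. Applying \eqref{vhat} with the exponents $jp$, we get
\begin{equation}\label{decay}
|\hat v(\xi)|+|\hat f(\xi)|\le K(1+|\xi|)^{-1-p}.
\end{equation}

\begin{lemma}\label{L1}
Let $S=\{b>f\}$ and $u=g-f=(b-f)_+$.
\begin{itemize}
\item[(a)] $|b^{(j)}|\le K\delta\omega$ on $|y|\ge2$ for $j\le2$. Also $\|b\|_\infty\to0$, $\|u\|_1\le K\delta$, and $|y|^p\ge\alpha\log A-K$ on $S$.
\item[(b)] $\|b\|_1+\|b\|_2+\|Bv\|_2\lesssim\varepsilon$.
\item[(c)] $\int_S|b-k*f|+\int_{|y|>3}|Bb|+\|Bu\|_1\lesssim\varepsilon^2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
On $|y|\ge1$, all derivatives of $f$ decay faster than any power, and $\omega*f\le K\omega$. So \eqref{split} and \eqref{kernel} give the first claim. By \eqref{kernel} and \eqref{decay},
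\begin{equation}\label{bhat}
|\hat b(\xi)|+|\widehat{Bv}(\xi)|\le K\min(1,\delta|\xi|^\alpha)(1+|\xi|)^{-1-p}.
\end{equation}
The right side has $L^1$ norm $\lesssim\delta+A^{-p}$ and $L^2$ norm $\lesssim\varepsilon$. Hence $\|b\|_\infty\to0$, so $S$ avoids $[-2,2]$ and $f<b\le K\delta\omega$ on $S$. This proves (a). Part (b) follows from Plancherel's theorem and $\|b\|_1\le2\|b\|_2+K\delta$.

The lower bound for $|y|$ on $S$ implies
\[
\int_S\sup_{|y-x|\le1}\big(f(y)+|f''(y)|\big)dx\lesssim\delta.
\]
Thus $\int_S(|B_0f|+\|k\|_1f)\lesssim\delta^2$, which bounds the first term in (c). The second is at most $\int_{|y|>3}|B_0b|+2\|k\|_1\|b\|_1\lesssim\delta\varepsilon$.

For the third we use the Kato-type inequality $B_0u\ge1_SB_0(b-f)$. It holds on $S$ because $u\ge b-f$ with equality there, and off $S$ because $u\ge0$ vanishes there. Since $\int B_0u=0$,
\[
\|B_0u\|_1\le2\int_S(|B_0b|+|B_0f|)\lesssim\delta^2.
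\]
Finally, $\|Bu-B_0u\|_1\le2\|k\|_1\|u\|_1\le K\delta^2$.
\end{IEEEproof}

We next add a small floor to $g$ so that its logarithm grows slowly. Define
\[
f_*(y)=f(y)+\delta^2(1-\chi(y/8))\omega(y),\qquad g_*=\max(f_*,b),\qquad W=-\log g_*,
\]
\[
U=-\log f_*-v,\qquad z=\log(g_*/f_*),\qquad s=BU-k*z.
\]
Then $W=v+U-z$ and $0\le g_*-g\le\delta^2\omega$. On $[-4,4]$ we have $g_*=f_*=f$.

\begin{lemma}\label{L2}
\begin{itemize}
\item[(a)] $z\ge0$ vanishes off $S$, $\|z\|_\infty\lesssim1$, and $\|BU\|_{C^2}+\|s\|_{C^2}\lesssim\delta$.
\item[(b)] $TW-V\le Bv+s$ everywhere, with equality on $[-3,3]$.
\item[(c)] $F\approx\int(g_*-f)+\int bW\approx\int(g_*-f)+\int f(Bv+s)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We have $\delta^2\omega/K\le f_*\le K\omega$. Hence $z\le K\log A$ and $\|k*z\|_{C^2}\lesssim\delta$. The same bounds give
\[
|U(x+y)-U(x)|\le K\log A+3\log(1+|y|).
\]
On $[-4,4]$, $U$ is a fixed smooth function. For $|y|\ge1$ and $j\le4$, we have $|f^{(j)}|\le K|y|^{4p}f$. This is at most $K(\log A)^4f$ if $|y|^p\le8\log A$, and at most $K\delta^2\omega$ otherwise. So $|f_*^{(j)}|\lesssim f_*$ uniformly on $|y|\ge1$, and $\|U^{(j)}\|_\infty\lesssim1$ for $1\le j\le4$. Applying \eqref{split} and \eqref{kernel} to $U$, $U'$ and $U''$ proves (a).

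For (b), write $TW-V=B(v+U)-\log(f_*/f)-Tz$. Then use $f_*\ge f$ and $Tz\ge k*z$, both of which are equalities on $[-3,3]$.

Since $|b|\le g$, we have $|b|\log(g_*/g)\le g_*-g\le\delta^2\omega$. This gives the first relation in (c). By symmetry,
\[
\int f(Bv+s)-\int bW=\int_S z\,(b-k*f),
\]
which is negligible by Lemma \ref{L1}(c).
\end{IEEEproof}

The last lemma restates the Beurling--Selberg minorant of $|x|^p$ found in \cite[Sec.~12]{CLV}. The function $Q$ is $|x|^p$ minus that minorant.

\begin{lemma}[Carneiro, Littmann and Vaaler]\label{L3}
There is a continuous $Q\ge0$ with $\int Q=\kappa_p$ and $\hat Q(\xi)=\sigma(\xi)$ for $|\xi|\ge2\pi$.
\end{lemma}
\begin{IEEEproof}
We recall the construction to fix the normalization. By \cite[Thms.~2 and 3]{CLV}, $G_\tau(x)=e^{-\pi\tau x^2}$ has an integrable majorant and an integrable minorant with spectra in $[-2\pi,2\pi]$. Their integrals are $\sum_j\hat G_\tau(2\pi j)$ and $\sum_j(-1)^j\hat G_\tau(2\pi j)$, respectively. Take the majorant if $a_p>0$ and the minorant if $a_p<0$, and integrate its absolute difference from $G_\tau$ against $\tau^{-1-p/2}d\tau$. Since $\int_0^\infty\hat G_\tau(\xi)\tau^{-1-p/2}d\tau$ is a positive multiple of $|\xi|^{-1-p}$, a positive multiple of the result has the stated integral and transform. It has a continuous version because its transform is integrable. If $a_p=0$, take $Q=0$.
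\end{IEEEproof}

For $\Delta>0$, put $\Omega=2\pi/\Delta$ and $Q_\Delta(x)=\Delta^pQ(x/\Delta)$. Then
\begin{equation}\label{Q}
Q_\Delta\ge0,\qquad|\hat Q_\Delta|\le\int Q_\Delta=\kappa_p\Delta^{1+p},\qquad\hat Q_\Delta=\sigma\ \text{ on }|\xi|\ge\Omega.
\end{equation}

\section{Capacity Bounds}
We first construct an input that attains $C_\infty+F+\Lambda$ up to $\mathcal E$, and then show that no input does better. After that we evaluate the correction terms.

\subsection{Lower bound}
The noise adds $b$ to the density $f$, so we subtract $b$ in advance wherever positivity allows. Near the origin we also move mass onto a lattice. This lowers the input cost, while the noise hides the lattice from the output. Such hiding is familiar from lattice Gaussian coding \cite{LB}, and the saving is the generalized Euler--Maclaurin term of \cite{Nav}.

\begin{theorem}\label{lower}
Under (A1) and (A2), for every fixed $p>0$ and $P\to\infty$,
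\[
C(P)\ge C_\infty(P)+F(P)+\Lambda(P)-\mathcal E.
\]
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: the lattice.} Define $t$ by $2(\gamma t)^\beta=(p+3\eta)\log A$. Set $\Omega=(1+\eta)At$, $\Delta=2\pi/\Omega$ and $r=A^{\eta-1}$. Let $\nu$ give mass $\Delta$ to each point of $\Delta(\mathbb Z+\vartheta)$, and let
\[
\lambda(dx)=\frac{1-\eta}{Z}\chi(x/r)\big(\nu(dx)-dx\big).
\]
This signed measure is even and has total variation at most $Kr$. Poisson summation gives
\[
\hat\lambda(\xi)=\frac{1-\eta}{Z}\sum_{j\ne0}\cos(2\pi j\vartheta)\,r\hat\chi\big(r(\xi+j\Omega)\big).
\]
For $|\xi|\le At$ we have $r|\xi+j\Omega|\ge\eta|j|A^\eta t$, so $\hat\lambda(\xi)=O(A^{-\infty})$ uniformly there. Using $|\hat\lambda|\le Kr$ elsewhere, and (A2), we obtain
\begin{equation}\label{lat1}
\|T\lambda\|_2^2\le O(A^{-\infty})+Kr^2A\int_t^\infty\hat f_N^{\,2}\lesssim A^{-1-p-\eta}.
\end{equation}
The same splitting, with \eqref{decay}, gives
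\begin{equation}\label{lat2}
\Big|\int v\,T\lambda\Big|\le O(A^{-\infty})+KA^{-1/2-p}\|T\lambda\|_2\approx0.
\end{equation}
Poisson summation for $\chi(x/r)|x|^p=r^pv(x/r)$, together with \eqref{vhat}, yields
\begin{equation}\label{lat3}
\int v\,d\lambda=\int|x|^pd\lambda=\frac{1-\eta}{Z}\sum_{j\ne0}\cos(2\pi j\vartheta)\,r^{1+p}\hat v(jr\Omega)
=-\frac{1-\eta}{Z}\kappa_p\Delta^{1+p}+O(A^{-\infty}).
\end{equation}
Since $\lambda$ is even, its mass is $O(A^{-\infty})$, and $r^3\le\delta$, Taylor's formula gives
\begin{equation}\label{lat4}
\Big|\int\varphi\,d\lambda\Big|\le K\delta\|\varphi\|_{C^2[-1,1]}.
\end{equation}

\emph{Step 2: the input.} Take
\begin{equation}\label{input}
\mu=(f-b)_+\,dx+\lambda+\psi\,dx.
\end{equation}
Here $\psi$ is constant on each of $[1,2]$ and $(2,3]$ and vanishes elsewhere. Its two values are chosen so that $\int d\mu=1$ and $\int|x|^pd\mu=1/p$. This is a linear system with a fixed invertible matrix.

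We have $(f-b)_+=f+u-b$ and $|u-b|=|\min(f,b)|\le\min(f,|b|)$. Splitting at $|x|^p=8\log A$ and using Lemma \ref{L1}(b), we get $\int(1+|x|^p)|u-b|\lesssim\varepsilon$. With Step 1, this shows that $\|\psi\|_\infty\lesssim\varepsilon$. For large $A$, we also have $f-b\ge(1-\eta)/Z$ on $[-r,r]$ and $f-b\ge1/K$ on $[1,3]$. Hence $\mu$ is an admissible probability law.

Let $q=T\mu$ and $\mathcal D=\int(q\log(q/g_*)-q+g_*)\ge0$. Since $\int Vd\mu=h(f)$,
\begin{equation}\label{identity}
h(q)-h(f)=\int(g_*-f)+\int(TW-V)\,d\mu-\mathcal D.
\end{equation}

\emph{Step 3: $\mathcal D$ is negligible.} From $Tf=f+b$ and $g=f+u$,
\[
q-g=Bu-Bb+T\lambda+T\psi.
\]
On $[-4,4]$ we have $g_*=g=f\ge1/K$, so the integrand of $\mathcal D$ is at most $K(q-g)^2$. On this interval $|Bu|=k*u\le K\delta^2$. Also $\|Bb\|_2+\|T\psi\|_2\lesssim\varepsilon$, and \eqref{lat1} controls $T\lambda$. This part of $\mathcal D$ is therefore negligible.

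On $|y|>4$, \eqref{lat4} gives $|T\lambda|=|k*\lambda|\le K\delta^2\omega$, and $|T\psi|=|k*\psi|\lesssim\delta\varepsilon\omega$. By Lemma \ref{L1}(c), $\int_{|y|>4}|q-g_*|\lesssim\varepsilon^2$. In this region $q\le2Tf+|T\lambda|+|T\psi|\le K\omega$, so $q/g_*\le K\delta^{-2}$. The elementary inequality
\[
x\log(x/y)-x+y\le|x-y|\big(1+\log^+(x/y)\big)
\]
now gives $\mathcal D\approx0$.

\emph{Step 4: the linear term.} Where $f>b$, we have $0\le V-W\le\delta^2\omega/f$ and $f-b\le2f$. Therefore
\begin{align*}
\int(f-b)_+(TW-V)&\approx\int(f+u-b)BW\\
&=\int bW+\int(u-b)(Bv+BU)-\int_Sz(Bu-Bb)\approx\int bW.
\end{align*}
The last step uses $|u-b|\le|b|$, Lemma \ref{L1}(b),(c) and Lemma \ref{L2}(a).

On the supports of $\psi$ and $\lambda$, $TW-V=Bv+s$. The contribution of $\psi$ is thus $\lesssim\varepsilon^2$. By \eqref{lat2}--\eqref{lat4}, that of $\lambda$ is
\[
\int v\,T\lambda-\int v\,d\lambda+\int s\,d\lambda\approx\frac{1-\eta}{Z}\kappa_p\Delta^{1+p}.
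\]
Substituting into \eqref{identity} and using Lemma \ref{L2}(c), we conclude that
\begin{equation}\label{rate}
h(T\mu)-h(f)\approx F+\frac{1-\eta}{Z}\kappa_p\Delta^{1+p}.
\end{equation}
As $A\to\infty$, $\Delta/\Delta_*\to(1+\eta)^{-1}(1+3\eta/p)^{-1/\beta}$. A negligible term is eventually at most $\eta\Delta_*^{1+p}+A^{-2\alpha+\eta}$. Letting $\eta\to0$ sufficiently slowly with $P$ completes the proof.
\end{IEEEproof}

\subsection{Upper bound}
We use duality in the following form. Let $R$ satisfy $TR\le V+\epsilon_0$ everywhere, for a constant $\epsilon_0$. Gibbs' inequality, with test density proportional to $e^{-R}$, gives $h(T\mu)\le\int TR\,d\mu+\log\int e^{-R}$ for every admissible $\mu$. Hence
\begin{equation}\label{dual}
C-C_\infty\le\log\int e^{-R}+\epsilon_0.
\end{equation}
The functions $R$ used below are integrable under every admissible output. Solving $TR=V$ exactly would require division by $\hat n$ at all frequencies. Lemma \ref{L3} lets us stop at frequency $\Omega$, with an error of the correct sign.

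\begin{theorem}\label{upper}
Under (A1) and (A2), for every fixed $p>0$ and $P\to\infty$,
\[
C(P)\le C_\infty(P)+F(P)+\Lambda(P)+\mathcal E.
\]
\end{theorem}
\begin{IEEEproof}
Now define $t$ by $2(\gamma t)^\beta=(p-\eta)\log A$, and set $\Omega=At$ and $\Delta=2\pi/\Omega$. Let $w_0$ be the real continuous function with
\begin{equation}\label{w0}
\hat w_0=\begin{cases}\big((\hat n-1)\hat v+\hat Q_\Delta\big)/\hat n,&|\xi|\le\Omega,\\ \hat v,&|\xi|>\Omega.\end{cases}
\end{equation}
The transform of $Tw_0-Bv-Q_\Delta$ vanishes on $|\xi|\le\Omega$ and equals $\hat v-\sigma$ elsewhere. By \eqref{vhat},
\begin{equation}\label{Tw0}
\|Tw_0-Bv-Q_\Delta\|_\infty=O(A^{-\infty}).
\end{equation}
From (A2), \eqref{decay} and \eqref{Q},
\[
|\hat w_0(\xi)|\lesssim\begin{cases}
|\widehat{Bv}(\xi)|+A^{-1-p},&|\xi|\le A,\\
A^{-1-p+(p-\eta)/2},&A<|\xi|\le\Omega,\\
|\xi|^{-1-p},&|\xi|>\Omega.\end{cases}
\]
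Since $\Omega\lesssim A$, these bounds and \eqref{bhat} give
\begin{equation}\label{norms}
\|w_0\|_2^2\lesssim\varepsilon^2+A^{-1-p-\eta},\qquad\|w_0\|_\infty\lesssim\delta+A^{-(p+\eta)/2}.
\end{equation}

Put $w=w_0+s$. By Lemma \ref{L2}(a), $\|Ts-s\|_\infty\lesssim\delta^2$. So \eqref{Tw0} gives
\begin{equation}\label{Tw}
\|Tw-(Bv+s)-Q_\Delta\|_\infty\lesssim\delta^2.
\end{equation}
By Lemma \ref{L2}(b) and $Q_\Delta\ge0$, we may apply \eqref{dual} to $R=W-w$ with $\epsilon_0\lesssim\delta^2$. Since $|w|\le1$ for large $A$,
\[
\log\int g_*e^w\le\int(g_*-f)+\int g_*w+\int g_*w^2.
\]
The last integral is at most $K(\|w_0\|_2^2+\|s\|_\infty^2)$, which is negligible. Next, $g-Tf=u-b$, so $|g_*-Tf|\le|b|+\delta^2\omega$. Consequently
\[
\int(g_*-Tf)w\lesssim\varepsilon\big(\|w_0\|_2+\|s\|_\infty\big)\approx0.
\]
By \eqref{Tw},
\[
\int g_*w\approx\int f\,Tw\approx\int f(Bv+s)+\int fQ_\Delta.
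\]
Since $f\le1/Z$, Lemma \ref{L2}(c) now bounds $C-C_\infty$ by $F+\kappa_p\Delta^{1+p}/Z$ plus a negligible term. Here $\Delta/\Delta_*\to(1-\eta/p)^{-1/\beta}$. We let $\eta\to0$ slowly, as before.
\end{IEEEproof}

For $p<\alpha$, the construction has a version with no remainder. Given any $\Delta>0$, define $w_\Delta$ by \eqref{w0} with $\Omega=2\pi/\Delta$ and with $\hat v$ replaced by $\sigma$. Its transform is integrable by \eqref{kernel}.

\begin{theorem}\label{finite}
Assume (A1), (A2) and $0<p<\alpha$. For every $P>0$,
\[
C(P)\le\overline C(P)\triangleq C_\infty(P)+\min\bigg\{\frac1p\log\Big(1+\frac{\E|N|^p}{P}\Big),\ \inf_{\Delta>0}\log\int fe^{w_\Delta}\bigg\}.
\]
We have $\overline C\le C_U$ for $p\ge1$, strictly for $p>1$. As $P\to\infty$,
\begin{equation}\label{Cbar}
\overline C(P)\le C_\infty(P)+\int b(y)|y|^pdy+\Lambda(P)+\mathcal E.
\end{equation}
\end{theorem}
\begin{IEEEproof}
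The identity $|x|^p=\frac{a_p}{2\pi}\int(1-\cos\xi x)|\xi|^{-1-p}d\xi$, valid for $0<p<2$, gives
\begin{equation}\label{BV}
BV(x)=\frac{a_p}{2\pi}\int\cos(\xi x)\,(1-\hat n(\xi))\,|\xi|^{-1-p}d\xi.
\end{equation}
Thus $BV\le BV(0)$, which is the von Bahr--Esseen inequality $\E|X+N|^p\le\E|X|^p+\E|N|^p$ \cite{vBE}. The maximum-entropy bound then gives the first term of the minimum. The comparison with $C_U$ follows from $1+x^p\le(1+x)^p$ for $x>0$ and $p\ge1$, which is strict for $p>1$.

By \eqref{BV} and \eqref{Q}, $Tw_\Delta=BV+Q_\Delta$ exactly. So $T(V-w_\Delta)=V-Q_\Delta\le V$, and \eqref{dual} gives the second term.

Finally, choose $\Delta$ as in the proof of Theorem \ref{upper}. By \eqref{kernel} and \eqref{vhat}, the frequencies $|\xi|\le A$ contribute $O(\delta)$ to $\|\hat w_\Delta-\hat w_0\|_1$, and the others contribute $O(A^{-\infty})$. Hence $\|w_\Delta-w_0\|_\infty\le K\delta$. By \eqref{norms} and Lemma \ref{L1}(b),
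\[
\log\int fe^{w_\Delta}\le\int f(w_\Delta+w_\Delta^2)\approx\int f\,Tw_\Delta\le\int b|y|^p+\frac{\kappa_p}{Z}\Delta^{1+p}.
\]
Letting $\eta\to0$ slowly proves \eqref{Cbar}.
\end{IEEEproof}

\subsection{Asymptotic analysis}
Theorems \ref{lower} and \ref{upper} combine to give
\begin{equation}\label{main}
\big|C(P)-C_\infty(P)-F(P)-\Lambda(P)\big|\le o(\Delta_*^{1+p})+A^{-2\alpha+o(1)}.
\end{equation}
If $1+p<2\alpha$ and $p\ne2$, the right side is $o(\Lambda)$. This covers the whole range $1\le p<\alpha$ of \eqref{old}. We now extract the leading term.

\begin{theorem}\label{asym}
Assume (A1)--(A3) and fix $p>0$. As $P\to\infty$, with $A=(pP)^{1/p}$,
\[
C(P)-C_\infty(P)\sim\begin{cases}
\dfrac{2cp}{\alpha(p-\alpha)}A^{-\alpha}(\alpha\log A)^{1-\alpha/p},&p>\alpha,\\[2ex]
\dfrac{2c}{\alpha}A^{-\alpha}\log\log A,&p=\alpha,\\[2ex]
cM_{p,\alpha}A^{-\alpha},&\alpha-1\le p<\alpha,\\[1ex]
\dfrac{|\zeta(-p)|}{\Gamma(1+1/p)}\Delta_*^{1+p},&p<\alpha-1,
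\end{cases}
\]
where
\[
M_{p,\alpha}=\frac{2\pi a_p\,\Gamma\big(2+(1-\alpha)/p\big)}{Za_\alpha\,\Gamma(2+p-\alpha)\sin\big(\pi(\alpha-p)/2\big)}.
\]
Moreover, if $p<\alpha$, then $\overline C-C_\infty\sim C-C_\infty$.
\end{theorem}
\begin{IEEEproof}
By (A3), $k(y)\sim c\delta|y|^{-1-\alpha}$ uniformly on $|y|\ge1$. Apply \eqref{split} to $f$. The terms other than $k*f$ are bounded by $\delta$ times a rapidly decreasing function for $|y|\ge2$. Since $\omega(y-x)/\omega(y)\le1/\omega(x)$, dominated convergence gives
\begin{equation}\label{tail}
\frac{b(y)}{c\delta|y|^{-1-\alpha}}\to1\qquad\text{as }\min(A,|y|)\to\infty.
\end{equation}
If $p\ge\alpha-1$, then $\Lambda+\mathcal E=o(\delta)$. In the first three cases it therefore suffices to evaluate $F$.

\emph{The case $p\ge\alpha$.} Put $L=(\alpha\log A)^{1/p}$. Since $\int b=0$,
\[
F=-\int b\log(Zg)+O(\delta).
\]
Fix a large $y_0$. For large $A$, $-\log(Zg)=|y|^p$ on $|y|\le y_0$. Parseval's identity, \eqref{decay} and \eqref{bhat} give $\int b\,\chi(y/4)|y|^p=O(\delta)$. With Lemma \ref{L1}(a), the region $|y|\le y_0$ thus contributes $O(\delta)$. On $|y|>y_0$, \eqref{tail} gives $-\log(Zg)=\min(|y|^p,L^p)+O(\log|y|)$. Hence
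\[
F=\int_{|y|>y_0}b(y)\min(|y|^p,L^p)\,dy+O(\delta).
\]
The integral $\int_{y_0}^\infty\min(y^p,L^p)y^{-1-\alpha}dy$ is asymptotic to $\frac{p}{\alpha(p-\alpha)}L^{p-\alpha}$ if $p>\alpha$, and to $\log L$ if $p=\alpha$. Use \eqref{tail}, letting first $A\to\infty$ and then $y_0\to\infty$. This proves the first two cases.

\emph{The case $p<\alpha$.} Here
\[
0\le\int b|y|^p-F=\int_S\big(b\log(b/f)-b+f\big)\le\int_Sb|y|^p=o(\delta),
\]
by Lemma \ref{L1}(a) and $Zb\le1$. By \eqref{BV},
\begin{equation}\label{moment}
\int b|y|^p=\frac{a_p}{2\pi}\int\hat f(\xi)(1-\hat n(\xi))|\xi|^{-1-p}d\xi.
\end{equation}
If $p<\alpha-1$, this is $\lesssim\delta+A^{-1-2p}$. Then $F$ and $\mathcal E$ are $o(\Lambda)$, which proves the last case.

Suppose $p\ge\alpha-1$. For fixed $\xi$, (A1) and (A3) give
\[
\delta^{-1}(1-\hat n(\xi))\to c\int\frac{1-\cos\xi y}{|y|^{1+\alpha}}dy=\frac{2\pi c}{a_\alpha}|\xi|^\alpha.
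\]
Dominated convergence applies in \eqref{moment} by \eqref{kernel} and \eqref{decay}. Now $Z\hat f/(2\pi)$ is the standard symmetric $p$-stable density. Its absolute moment of order $l\in(-1,0]$ is $\Gamma(1-l/p)/(\Gamma(1-l)\cos(\pi l/2))$ \cite{Zol}. Taking $l=\alpha-1-p$ proves the third case.

For $p<\alpha$, we have now shown that $C-C_\infty\ge(\delta+\Delta_*^{1+p})/K$. By \eqref{Cbar} and Theorem \ref{lower}, $0\le\overline C-C\le o(\delta)+\mathcal E$. The final claim follows.
\end{IEEEproof}

\textbf{Remarks:} Under (A3) and for $1\le p<\alpha$, the bound \eqref{old} overstates $C-C_\infty$ by a factor of order $P^{(\alpha-1)/p}$. For the noise \eqref{mixed}, the leading correction is set by the impulsive scale $\gamma_s$ if $p\ge\alpha-1$, and by the Gaussian scale $\gamma_g$ if $p<\alpha-1$.

\section{Input shaping}
The input \eqref{input} changes the generalized Gaussian density $f$ in two ways. This section measures the gain from each.

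\subsection{Geometric shaping}
Running the proof of Theorem \ref{lower} with $\lambda=0$ gives the rate $C_\infty+F$, up to a negligible term. The lattice thus accounts for the term $\Lambda$, and Theorem \ref{upper} shows that no input adds more than $\Lambda+\mathcal E$. In the original units and for the noise \eqref{mixed}, the spacing is asymptotic to $2\pi\gamma_g\sqrt{2/\log P}$. For $p<2$, the lattice contains the origin.

\subsection{Probabilistic shaping}
The density $(f-b)_+$ is a water-filling rule in amplitude. It places no input mass where impulses alone already supply more than the target output density. The next theorem gives the cost of omitting both changes. Let $I_f(P)$ be the rate of the input with density $A^{-1}f(x/A)$.

\begin{theorem}\label{loss}
Assume (A1)--(A3) and fix $p>0$. As $P\to\infty$,
\[
C(P)-I_f(P)=(1+o(1))\frac{\pi^2c}{3p}A^{-\alpha}(\alpha\log A)^{-1-\alpha/p}+\Lambda(P)+o(\Delta_*^{1+p}).
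\]
\end{theorem}
\begin{IEEEproof}
We have $I_f-C_\infty=h(f+b)-h(f)$. Since $\int b=0$, it follows that $C_\infty+F-I_f=\int\Psi$, where
\[
\Psi=g-f-b-b\log g+(f+b)\log(f+b)-f\log f.
\]
By \eqref{main}, it suffices to evaluate this integral. Fix a large $y_0$. On $|y|\le y_0$ we have $g=f$ and $0\le\Psi\le b^2/f$, so the contribution is $\lesssim\varepsilon^2$. This is absorbed by the stated errors.

On $|y|>y_0$, \eqref{tail} gives $b>0$, and $\Psi=bH(\log(b/f))$ with
\[
H(\tau)=\begin{cases}(1+e^{-\tau})\log(1+e^\tau)-1,&\tau\le0,\\
(1+e^{-\tau})\log(1+e^{-\tau})+(\tau-1)e^{-\tau},&\tau>0.\end{cases}
\]
The function $H$ is continuous and $0\le H(\tau)\le Ke^{-|\tau|/2}$. Substituting $x=e^{-|\tau|}$, its integrals over the negative and positive half-lines are $\pi^2/12+1-2\log2$ and $\pi^2/12-1+2\log2$. Thus $\int H=\pi^2/6$.

Let $L=(\alpha\log A)^{1/p}$. On $y_0<|y|<L/2$, the ratio $b/f$ is bounded by a fixed negative power of $A$, so this region contributes $o(\delta L^{-\alpha-p})$. On $y\ge L/2$, \eqref{tail} gives $\log(b/f)=\tau(y)+o(1)$ uniformly, where
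\[
\tau(y)=y^p-L^p-(1+\alpha)\log y+\log(cZ).
\]
This function increases there, and $\tau(L/2)\to-\infty$. Change variables from $y$ to $\tau$. The resulting weight satisfies $b/\tau'\le K\delta L^{-\alpha-p}$. For fixed $\tau$ we have $y/L\to1$, so $b/\tau'\sim(c/p)\delta L^{-\alpha-p}$. By dominated convergence, each of the two tails contributes $(1+o(1))\frac{\pi^2c}{6p}\delta L^{-\alpha-p}$.
\end{IEEEproof}

\section{Examples}
We evaluate the results analytically in three cases.

\emph{Mixed noise, $p=1$, $1<\alpha<2$.} Here $A=P$, and Theorem \ref{asym} gives
\[
C(P)=\log(2eP)-h(N)+\frac{1+o(1)}{|\cos(\pi\alpha/2)|}\Big(\frac{\gamma_s}{P}\Big)^\alpha.
\]
Since $\kappa_1=1/6$, \eqref{main} refines this to
\[
C(P)=\log(2eP)-h(N)+F(P)+(1+o(1))\frac{2\pi^2\gamma_g^2}{3P^2\log P}.
\]
The first formula also holds for the pure stable noise studied in \cite{dF}.

\emph{Mixed noise, $p=2$, $0<\alpha<2$.} The bound \eqref{old} does not apply, while Theorem \ref{asym} gives
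\[
C(P)=\frac12\log(2\pi eP)-h(N)+(1+o(1))\frac{4\Gamma(\alpha)\sin(\pi\alpha/2)}{\pi(2-\alpha)}\Big(\frac{\gamma_s^2}{2P}\Big)^{\alpha/2}\Big(\frac\alpha2\log P\Big)^{1-\alpha/2}.
\]

\emph{Cauchy noise, $p=2$.} With $\gamma_g=0$ and $\alpha=1$, we have $h(N)=\log(4\pi\gamma_s)$ and
\[
C(P)=\frac12\log\frac{eP}{8\pi\gamma_s^2}+(1+o(1))\frac{2\gamma_s}{\pi}\sqrt{\frac{\log P}{P}}.
\]
This closes the high-power gap between the bounds of \cite{PZ}. By Theorem \ref{loss}, a Gaussian input loses $(1+o(1))\frac{\pi\gamma_s}{3}P^{-1/2}(\log P)^{-3/2}$ nats.

\section{Conclusions}
Under (A1) and (A2), we determined the high-power capacity for every moment order $p>0$ up to the remainder \eqref{E}. With the tail condition (A3), this gave the exact leading correction to the maximum-entropy asymptote and the leading loss of generalized Gaussian shaping. Apart from the bound $\overline C$, the results are asymptotic for fixed noise and fixed $p$, and they do not quantify how large $P$ must be. The input \eqref{input} has a continuous part. We have not determined how many points a finite constellation needs to reach the same accuracy.

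\begin{thebibliography}{99}
\bibitem{QW} T. Qi and J. Wang, ``Capacity bounds and low-complexity constellation shaping under mixed Gaussian-impulsive noise,'' arXiv:2311.08804.
\bibitem{dF} M. L. de Freitas, M. Egan, L. Clavier, A. Goupil, G. W. Peters, and N. Azzaoui, ``Capacity bounds for additive symmetric $\alpha$-stable noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 8, pp. 5115--5123, 2017.
\bibitem{PZ} S. Pang and W. Zhang, ``Information rates of channels with additive white Cauchy noise,'' \emph{IEEE Commun. Lett.}, vol. 29, no. 1, pp. 115--119, 2025.
\bibitem{Lee} Y.-C. Lee, ``Capacity scaling laws for boundary-induced drift-diffusion noise channels,'' arXiv:2602.07866, 2026.
\bibitem{FA1} J. Fahs and I. Abou-Faycal, ``On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints,'' arXiv:1602.00878.
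\bibitem{FA2} J. Fahs and I. Abou-Faycal, ``Information measures, inequalities and performance bounds for parameter estimation in impulsive noise environments,'' arXiv:1609.00832.
\bibitem{LM} A. Lapidoth and S. M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 10, pp. 2426--2467, 2003.
\bibitem{CLV} E. Carneiro, F. Littmann, and J. D. Vaaler, ``Gaussian subordination for the Beurling-Selberg extremal problem,'' \emph{Trans. Amer. Math. Soc.}, vol. 365, pp. 3493--3534, 2013. Numbering follows arXiv:1008.4969.
\bibitem{Zol} V. M. Zolotarev, \emph{One-Dimensional Stable Distributions}. Providence, RI: Amer. Math. Soc., 1986.
\bibitem{LB} C. Ling and J.-C. Belfiore, ``Achieving AWGN channel capacity with lattice Gaussian coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 10, pp. 5918--5929, 2014.
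\bibitem{Nav} I. Navot, ``An extension of the Euler-Maclaurin summation formula to functions with a branch singularity,'' \emph{J. Math. and Phys.}, vol. 40, pp. 271--276, 1961.
\bibitem{vBE} B. von Bahr and C.-G. Esseen, ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Ann. Math. Statist.}, vol. 36, no. 1, pp. 299--303, 1965.
\end{thebibliography}

\end{document}
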